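\documentclass[aps,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks]{hyperref}
\usepackage[capitalize]{cleveref}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\va}{\vec a}
\newcommand{\vb}{\vec b}
\newcommand{\vx}{\vec x}
\newcommand{\vy}{\vec y}
\newcommand{\vl}{\vec\lambda}
\newcommand{\hD}{\hat\Delta}
\newcommand{\NU}{N_{\rm U}}
\newcommand{\Ntot}{N_{\rm tot}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\av}{avg}

\begin{document}

\title{Low-rank State Tomography of Non-interacting Qubits from a Single Constant Pulse:\\ Subset Sums and Pulse Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The state of $N$ non-interacting qubits can be read out by driving them all with one constant, detuned pulse of variable length. Recovering an arbitrary state this way requires $3^{N}$ distinct spectral lines. Here, we ask which states are hidden when lines coincide, taking the Rabi frequencies to be exactly known. We find that the ideal statistics determine every pure state if and only if the frequencies have distinct subset sums, and give the exact criterion for every rank $2^{k}$. For commensurate frequencies and fixed $r$, the shortest period that distinguishes all states of rank at most $r$ contains $\Theta(2^{N}N^{\lfloor\log_{2}r\rfloor})$ Bloch revolutions in total. For real frequencies, finite statistics and rank at most $2^{\alpha N}$, $\alpha>0$, tomography and purity estimation to relative error have a sharp threshold at $B_{\alpha}^{N}$ revolutions, where $B_{\alpha}$ rises from $2$ to $3$ as $\alpha$ goes from $0$ to $1/3$. With any larger base and suitable frequencies, $\exp(N^{O(1)})$ measurements suffice. With any smaller base, doubly exponentially many are needed.
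\end{abstract}

\maketitle

\section{Introduction}

Quantum simulators often allow every qubit to be read out while offering little individual control. Quantum state tomography (QST) and purity estimation usually rely on such control \cite{Brydges2019}, and it is natural to ask how much of it can be replaced by waiting. Yanay and Tahan \cite{Yanay2021} showed that one constant pulse on a shared drive line is enough. Each qubit precesses at its own frequency $\lambda_{q}$, and the density matrix is found from the Fourier transform of the readout statistics with respect to the pulse length. Their inversion requires that there be no \emph{resonance},
\begin{equation}
\vl\cdot\vy=0,\qquad \vec 0\ne\vy\in\{-2,-1,0,1,2\}^{N}.
\label{eq:res}
\end{equation}
They estimate that the pulse length must grow as $6^{N}$ for QST and $3^{N}$ for the purity. Averaging over one exact period of their ladder $\lambda_{q}\propto3^{-q}$ reduces the first figure to $3^{N}$ as well, and we take this as the benchmark.

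Related conditions on the energy gaps underlie dynamical tomography, including its low-rank version \cite{Kech2016}, the Hamiltonian shadow estimator \cite{Liu2023}, and uniqueness criteria in dynamical phase retrieval \cite{Beinert2021,Jaming2026}. Jaming and Mayeli give a four-level example in which pure states remain distinguishable despite repeated gaps \cite{Jaming2026}. We know of no earlier work on the shared pulse that determines which resonances can be tolerated, or that improves on the base $3$.

Here, we show that the harm done by a resonance is governed by its number of \emph{odd} entries. This gives a necessary and sufficient condition for distinguishing all states of rank at most $2^{k}$. To compare pulse lengths, we count the Bloch revolutions made by all qubits during the longest pulse, of length $T$,
\begin{equation}
W=\frac{T}{2\pi}\sum_{q}\lambda_{q}.
\end{equation}
This is within a factor $N$ of the count for the fastest qubit. For fixed rank $r$ and commensurate frequencies, we find that the shortest possible period has $W=\Theta(2^{N}N^{\lfloor\log_{2}r\rfloor})$. For rank $2^{\alpha N}$ with $\alpha>0$, we allow arbitrary real frequencies and finite statistics, and locate the threshold at $W=B_{\alpha}^{N}$, where
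\begin{equation}
B_{\alpha}=\begin{cases}2^{1-\alpha+h(\alpha)}&\alpha\le1/3,\\ 3&\alpha\ge1/3,\end{cases}
\label{eq:B}
\end{equation}
and $h$ is the binary entropy. As the base crosses $B_{\alpha}$, the number of measurements needed falls from doubly exponential to $\exp(N^{O(1)})$. Throughout, the rank bound is exact and the drive parameters are known exactly.

We begin in \cref{sec:res} by relating resonances to rank. \Cref{sec:period} finds the shortest period, and \cref{sec:stat} treats finite statistics. The frequencies used in \cref{sec:period} are constructed in \cref{sec:gen}.

\section{Characterization via Resonances\label{sec:res}}

We use the limited-control model of Ref.~\onlinecite{Yanay2021}. The drive has detuning $\nu\ne0$ and couples to qubit $q$ with strength $g_{q}\ne0$, so that $\lambda_{q}=(g_{q}^{2}+\nu^{2})^{1/2}$. These parameters are chosen once. A measurement consists of preparing the state, driving for a time $t$, and reading every qubit along the lab Z axis.

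Let $\ket0,\ket1$ be the dressed states of a qubit and $\hat X,\hat Z$ the Pauli operators in that basis. In the rotating frame, up to a constant and a choice of phases,
\begin{equation}
\hat H=\sum_{q}\lambda_{q}\ket1\bra1_{q},\qquad \hat\sigma^{\rm z}_{q}=c_{q}\hat Z_{q}+d_{q}\hat X_{q},
\end{equation}
with $\abs{c_{q}}=\abs{\nu}/\lambda_{q}$ and $c_{q}^{2}+d_{q}^{2}=1$. This section uses only $\lambda_{q}>0$ and $c_{q}d_{q}\ne0$.

For any operator $\hD$ and any set $J$ of ignored qubits, define the signal
\begin{equation}
F_{J}(t)=\Tr\Big[e^{-i\hat Ht}\hD e^{i\hat Ht}\prod_{q\notin J}\hat\sigma^{\rm z}_{q}\Big].
\end{equation}
For a state, the signals are equivalent to the probabilities of the outcomes $\vec s\in\{\pm1\}^{N}$, through $P_{\vec s}=2^{-N}\sum_{J}F_{J}\prod_{q\notin J}s_{q}$. We call $\hD$ \emph{invisible} if all its signals vanish at all times. Following Ref.~\onlinecite{Baldwin2016}, we call the pulse \emph{rank-$r$ complete} if no two distinct states of rank at most $r$ have an invisible difference.

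A matrix element $\Delta_{\va\vb}$, with $\va,\vb\in\{0,1\}^{N}$, belongs to the \emph{transition} $\vx=\va-\vb\in\{-1,0,1\}^{N}$. The transition has frequency $\vl\cdot\vx$ and \emph{spectators} $A_{\vx}=\{q:x_{q}=0\}$. Evaluating the trace gives
\begin{equation}\begin{gathered}
F_{J}(t)=\sum_{\vx:\,A_{\vx}\supseteq J}\kappa_{\vx J}\,C_{\vx J}\,e^{-i\vl\cdot\vx\,t},\\
C_{\vx J}=\sum_{\va-\vb=\vx}\Delta_{\va\vb}\prod_{q\in A_{\vx}\setminus J}(-1)^{a_{q}},
\label{eq:F}
\end{gathered}\end{equation}
where $\kappa_{\vx J}=\prod_{q\notin A_{\vx}}d_{q}\prod_{q\in A_{\vx}\setminus J}c_{q}\ne0$. Whenever we write $C_{\vx J}$, it is understood that $J\subseteq A_{\vx}$.

Fix the bits $a_{q}$ for $q\in A_{\vx}\setminus J$, and add up the elements of the transition $\vx$ that have these bits. By Walsh inversion, the sum is
\begin{equation}
2^{-\abs{A_{\vx}\setminus J}}\sum_{J\subseteq J'\subseteq A_{\vx}}C_{\vx J'}\prod_{q\in A_{\vx}\setminus J'}(-1)^{a_{q}}.
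\end{equation}
Taking $J=\emptyset$, we see that
\begin{equation}
\norm{\hD}\equiv\max\abs{\Delta_{\va\vb}}\le\max\abs{C_{\vx J}}.
\label{eq:inv}
\end{equation}
Now let $w_{\vx}$ be the number of nonzero elements in the transition $\vx$. If it is smaller than the number of ways to fix the bits, one of the sums vanishes. Hence
\begin{equation}
w_{\vx}<2^{\abs{A_{\vx}\setminus J}}\;\Rightarrow\;\abs{C_{\vx J}}\le\sum_{J\subsetneq J'\subseteq A_{\vx}}\abs{C_{\vx J'}}.
\label{eq:sparse}
\end{equation}
This is a form of the distance bound for Reed--Muller codes \cite{MacWilliams1977}.

\subsection{State Tomography}

Let $D$ be the least number of odd entries in a resonance, with $D=\infty$ if there is no resonance. A resonance with no odd entries is twice a vector in $\{-1,0,1\}^{N}$. Thus $D\ge1$ means exactly that the $2^{N}$ subset sums $E_{\va}=\vl\cdot\va$ are distinct.

Suppose $D\ge1$, and let $\hD\ne0$ be invisible, not necessarily Hermitian. Let $\omega$ be the largest value of $E_{\va}-E_{\vb}$ on its nonzero elements. List those that attain it as $(\va_{i},\vb_{i})$, $i=1,\dotsc,w$, in increasing order of energy. Then
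\begin{equation}
\Delta_{\va_{i}\vb_{i}}\ne0,\qquad\Delta_{\va_{i}\vb_{j}}=0\quad(i>j),
\label{eq:tri}
\end{equation}
so $\rank\hD\ge w$. This use of an outermost diagonal comes from rank-metric codes \cite{Roth1991,Forbes2012}, and has been used to design tomographic measurements \cite{Heinosaari2013,Chen2013}. In our case the measurement is dictated by the pulse, and the task is to bound $w$.

By \cref{eq:inv} applied to these $w$ elements, some $C_{\vx J}$ with $\vl\cdot\vx=\omega$ is nonzero. Choose one with $\abs J$ as large as possible. Since $F_{J}$ vanishes, a second transition $\vx'$ of frequency $\omega$ has $C_{\vx'J}\ne0$. For both, the sum in \cref{eq:sparse} is zero by the choice of $J$, and so
\begin{equation}
w\ge w_{\vx}+w_{\vx'}\ge2^{\abs{A_{\vx}\setminus J}}+2^{\abs{A_{\vx'}\setminus J}}.
\end{equation}
The difference $\vx-\vx'$ is a resonance. Its odd entries lie in exactly one of $A_{\vx},A_{\vx'}$, both of which contain $J$. The two exponents therefore add up to at least $D$, and we find
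\begin{equation}
\rank\hD\ge w\ge2^{\lceil D/2\rceil}+2^{\lfloor D/2\rfloor}.
\label{eq:rank}
\end{equation}
For $D=\infty$, the argument shows that no such $\hD$ exists.

In the other direction, we build hidden states from a resonance. Define $\hat Q_{\vx}=\bigotimes_{q}\hat Q_{q}^{x_{q}}$ by
\begin{equation}
\hat Q_{q}^{1}=\frac{\ket1\bra0}{d_{q}},\quad\hat Q_{q}^{0}=\frac{\hat Z}{2c_{q}},\quad\hat Q_{q}^{-1}=\frac{\ket0\bra1}{d_{q}}.
\end{equation}
These operators are linearly independent, with $\hat Q_{\vx}^{\dagger}=\hat Q_{-\vx}$, rank $2^{\abs{A_{\vx}}}$, and trace norm at least $1$. To a Laurent polynomial $p(z)=\sum p_{\vx}z^{\vx}$ we assign $\hat Q[p]=\sum p_{\vx}\hat Q_{\vx}$. Its signals are
\begin{equation}
F_{\emptyset}(t)=\sum_{\vx}p_{\vx}e^{-i\vl\cdot\vx\,t},\qquad F_{J\ne\emptyset}(t)=0.
\label{eq:Qsig}
\end{equation}

Let $\vy$ be a resonance with $D$ odd entries. We leave out the qubits with $y_{q}=0$, which may be put in any fixed pure state, and set $\zeta_{q}=z_{q}^{\operatorname{sgn}y_{q}}$ on the others. Pair up the odd entries, leaving one qubit $q_{0}$ unpaired if $D$ is odd, and take
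\begin{equation}
p=(1+\zeta_{q_{0}})\prod_{\text{pairs }\{q,q'\}}(\zeta_{q}+\zeta_{q'})\prod_{\abs{y_{q}}=2}\zeta_{q},
\end{equation}
omitting the first factor if $D$ is even. Checking each factor shows that $p(1/z)=z^{-\vy}p(z)$. Therefore
\begin{equation}
\hD=i\hat Q[p]-i\hat Q[p]^{\dagger}=i\hat Q[(1-z^{-\vy})p]
\end{equation}
is nonzero, traceless and invisible.

The operator $\hat Q[p]$ is a tensor product over the factors of $p$. A factor $\zeta_{q}$ has rank one, and the unpaired qubit contributes rank at most two. So does each pair: after exchanging the labels $0,1$ where $y_{q}<0$, its operator raises the number of ones by exactly one, so its range lies in the span of $\ket{11}$ and the image of $\ket{00}$. Thus $\rank\hat Q[p]\le2^{\lceil D/2\rceil}$.

For any $\hat Y$, the quadratic form of $\hat Y+\hat Y^{\dagger}$ vanishes on $\ker\hat Y$. Its positive and negative parts consequently obey
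\begin{equation}
\rank(\hat Y+\hat Y^{\dagger})_{\pm}\le\rank\hat Y.
\label{eq:pm}
\end{equation}
Normalizing $\hD_{\pm}$, we obtain two states $\hat\rho_{\pm}$ of rank at most $2^{\lceil D/2\rceil}$, with orthogonal supports and identical statistics.

The two bounds meet. If $D\le2k$, these states have rank at most $2^{k}$. If $D>2k$, \cref{eq:rank} gives $\rank\hD\ge3\cdot2^{k}$, too large for a difference of two such states. Finally, let $\mathcal X_{k}$ be the set of transitions with at most $k$ spectators. Differences of its members are exactly the vectors in $\{-2,\dotsc,2\}^{N}$ with at most $2k$ odd entries. We conclude:

\medskip\noindent\textbf{Result 1.} \emph{For every integer $k\ge0$, the pulse is rank-$2^{k}$ complete if and only if $D>2k$. Equivalently, the transitions with at most $k$ spectators must have distinct frequencies.}

\subsection{State Purity}

For pure states, the promise on the rank can be dropped. Let $D\ge1$, and suppose that $\hD=\ket\psi\bra\psi-\hat\rho\ne0$ is invisible, with $\hat\rho$ any state. Only $\vx=\vec0$ has frequency zero, so $\hD$ has zero diagonal. It also has at most one positive eigenvalue.

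If $\Delta_{\va\vb}\ne0$, the form $\hD$ has signature $(1,1)$ on the span of $\ket{\va},\ket{\vb}$. It is then negative semidefinite on the $\hD$-orthogonal complement of that plane. A basis vector $\ket{\vec e}$ in this complement has $\Delta_{\vec e\vec e}=0$, and so is annihilated by $\hD$. It follows that every $\vec e$ with a nonzero row has $\Delta_{\va\vec e}\ne0$ or $\Delta_{\vb\vec e}\ne0$.

By \cref{eq:rank}, $w\ge3$, and \cref{eq:tri} gives $\Delta_{\va_{3}\vb_{2}}=\Delta_{\va_{2}\vb_{1}}=\Delta_{\va_{3}\vb_{1}}=0$. Applying the last observation to the pair $(\va_{2},\vb_{2})$ with $\vec e=\va_{3}$ yields $\Delta_{\va_{2}\va_{3}}\ne0$. Applying it to $(\va_{2},\va_{3})$ with $\vec e=\vb_{1}$ yields a contradiction.

If instead $D=0$, the states $\hat\rho_{\pm}$ are pure, and they share their statistics with their equal mixture, whose purity is $\mu=\Tr\hat\rho^{2}=1/2$.

\medskip\noindent\textbf{Result 2.} \emph{The ideal statistics distinguish each pure state from all other states, pure or mixed, if and only if the $\lambda_{q}$ have distinct subset sums. The same condition is necessary and sufficient for the statistics to decide whether $\mu=1$.}

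\section{Tomography with Commensurate Frequencies\label{sec:period}}

Let $\lambda_{q}=2\pi n_{q}/T$ with positive integers $n_{q}$. A single period then contains all the information, its Fourier components separate exactly, and $W=\sum n_{q}$. We denote by $W_{r}$ the least such $W$ for a rank-$r$ complete pulse, and set $k=\lfloor\log_{2}r\rfloor$.

By Result 1, the integers $\vec n\cdot\vx\in[-W,W]$ must be distinct for $\vx\in\mathcal X_{k}$. Therefore
\begin{equation}
2W_{r}+1\ge V_{k}\equiv\abs{\mathcal X_{k}}=\sum_{j\le k}\binom Nj2^{N-j}.
\label{eq:V}
\end{equation}
For $r=1$, the subset sums are $2^{N}$ distinct integers in $[0,W]$, so the binary ladder $n_{q}=2^{q-1}$ is optimal.

For general $r$, it is enough to have $D\ge2k+2$, since \cref{eq:rank} then gives $\rank\hD\ge2^{k+2}>2r$. In \cref{sec:gen} we construct such frequencies with $W=O(2^{N}N^{k})$ for fixed $k$. This matches \cref{eq:V}.

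\medskip\noindent\textbf{Result 3.} \emph{For commensurate frequencies, $W_{1}=2^{N}-1$. For every fixed $r$, with constants depending on $r$,}
\begin{equation}
W_{r}=\Theta\big(2^{N}N^{\lfloor\log_{2}r\rfloor}\big).
\end{equation}

Each doubling of the rank thus costs a factor of order $N$, whereas the ternary ladder has $W=(3^{N}-1)/2$. With the figures used in Ref.~\onlinecite{Yanay2021}, a top frequency of $1\,$GHz and $T=10\,\mu$s, one period accommodates $9$ qubits on the ternary ladder and $14$ on the binary ladder. This comparison concerns only what the ideal statistics determine.

If one minimizes $\max n_{q}$ instead of $\sum n_{q}$, the pure-state case is precisely Erd\H os's distinct subset sums problem \cite{Dubroff2021}, and the full-rank case is its ternary analogue \cite{Korsky2026}.

\section{Limited Statistics\label{sec:stat}}

For generic real frequencies, exact data on any short time interval determine the state, so the pulse length matters only together with the number of measurements $\Ntot$. We now allow arbitrary frequencies, and pulse lengths in $[0,T]$ chosen adaptively. By \emph{QST to accuracy $\epsilon$} we mean an estimate with trace-norm error at most $\epsilon$, and by \emph{purity to accuracy $\epsilon$} an estimate of $\mu$ with relative error at most $\epsilon$. Each must succeed with probability at least $2/3$ on every state of rank at most $r$. We take $0<\epsilon\le1/4$.

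The threshold of \cref{eq:B} arises from the largest term in \cref{eq:V}, which gives $V_{k}=B_{\alpha}^{N+o(N)}$ for $k=\alpha N+O(1)$.

\subsection{Below the Threshold}

We hide a state in a cluster of nearby lines, as in lower bounds for superresolution \cite{Donoho1992}. Take integers $L\ge1$ and $0\le k<N$ with $V_{k}\ge4L$ and $(L+1)2^{k+1}\le r$, and let $\Lambda=\sum\lambda_{q}$.

From each pair $\pm\vx\in\mathcal X_{k}$, choose one member with frequency in $[0,\Lambda]$. Among these $V_{k}/2$ transitions there are $\vx_{0},\dotsc,\vx_{L}$ whose frequencies $\theta_{j}$ lie in an interval of length
\begin{equation}
\frac{\Lambda}{\lfloor(V_{k}/2-1)/L\rfloor}\le\frac{4L\Lambda}{V_{k}}.
\end{equation}
Choose real $p_{j}$ with $\max\abs{p_{j}}=1$ and $\sum_{j}p_{j}\theta_{j}^{l}=0$ for $0\le l<L$. Expanding about the center of the interval and using $L!\ge(L/e)^{L}$, we have for $t\le T$
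\begin{equation}
\Big|\sum_{j}p_{j}e^{-i\theta_{j}t}\Big|\le(L+1)\Big(\frac{35W}{V_{k}}\Big)^{L}\equiv\varepsilon_{0}.
\end{equation}

Set $\hat Y=\sum p_{j}\hat Q_{\vx_{j}}$ and $\hD=\hat Y+\hat Y^{\dagger}$. Conjugating $\hD$ by $\ket{\va}\mapsto e^{i\vec\varphi\cdot\va}\ket{\va}$ and averaging over $\vec\varphi$ against $e^{-i\vec\varphi\cdot\vx_{j}}$ extracts $p_{j}\hat Q_{\vx_{j}}$. Hence the trace norm obeys $\norm{\hD}_{1}\ge1$. The states $\hat\rho_{\pm}=2\hD_{\pm}/\norm{\hD}_{1}$ are orthogonal, and by \cref{eq:pm} each has rank at most $r/2$. By \cref{eq:Qsig}, their outcome distributions are within $2\varepsilon_{0}$ in total variation at every $t\le T$. Coupling the runs one at a time, the full records are within $2\varepsilon_{0}\Ntot$.

QST must tell $\hat\rho_{+}$ from $\hat\rho_{-}$. Purity estimation must tell the purer of the two from their equal mixture, which has rank at most $r$ and at most half its purity. Either task requires $2\varepsilon_{0}\Ntot\ge1/3$, and so
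\begin{equation}
\Ntot\ge\frac{1}{6(L+1)}\Big(\frac{V_{k}}{35W}\Big)^{L}.
\label{eq:lower}
\end{equation}

Now let $r=\lfloor2^{\alpha N}\rfloor$ and $W\le B^{N}$ with $B<B_{\alpha}$. Pick $0<\eta<\alpha$ with $B_{\alpha-\eta}>B$, and take $L=\lfloor2^{\eta N}\rfloor$, $k=\lfloor(\alpha-\eta)N\rfloor-2$. Then $V_{k}/W\to\infty$, and for large $N$ we find $\Ntot\ge\exp(2^{\eta N})$.

\subsection{Above the Threshold\label{sec:above}}

For an upper bound, it suffices to find $\NU=e^{O(N)}$ pulse lengths $t_{\tau}$ and a number $S\ge1$ such that
\begin{equation}
\norm{\hD}\le S\max_{J,\tau}\abs{F_{J}(t_{\tau})}\quad\text{if }\rank\hD\le2r.
\label{eq:stable}
\end{equation}
Indeed, by Hoeffding's inequality, $O(N/\xi^{2})$ runs at each length give all the signals to within $\xi$ with probability $2/3$. Any state of rank at most $r$ that fits them to within $\xi$ is then within $2\cdot4^{N}S\xi$ of the true state in trace norm. An error of $2^{-N-1}\epsilon$ settles both tasks, because $\mu\ge2^{-N}$. This costs
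\begin{equation}
\Ntot=e^{O(N)}S^{2}/\epsilon^{2}.
\label{eq:cost}
\end{equation}

We fix $B>B_{\alpha}$ and $r=\lfloor2^{\alpha N}\rfloor$, and establish \cref{eq:stable} in four steps. Constants may depend on $\alpha$ and $B$, and $N$ is large.

\emph{Choosing the frequencies.} Fix an integer $\ell$ with $B_{\alpha}^{(1+1/\ell)(1+2/\ell)}<B$. Set
\begin{equation}
L=3^{\ell},\quad K=N^{\ell},\quad k=\lceil\log_{2}(2rL^{2})\rceil,
\end{equation}
and let $m=O(N)$ be the least integer with $K^{m}>V_{k}^{1+1/\ell}$. Draw vectors $v_{q}\in\{1,\dotsc,K\}^{m}$ independently and uniformly, and write $v(\vx)=\sum x_{q}v_{q}$.

We argue as for list decoding of random linear codes \cite{Zyablov1981}. Any $\ell+1$ affinely independent transitions share a value of $v$ with probability at most $K^{-m\ell}$. Since $V_{k}^{\ell+1}K^{-m\ell}<1$, we can fix the $v_{q}$ so that this never happens within $\mathcal X_{k}$. Each level set of $v$ in $\mathcal X_{k}$ then has affine dimension less than $\ell$. It projects injectively onto fewer than $\ell$ coordinates, and so has at most $L$ members. Using the maps $\va\mapsto2\va-\vec1$ and $\vx\mapsto\vx+\vec1_{J}$ into $\mathcal X_{k}$, we deduce:
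\begin{enumerate}
\item[(i)] At most $L$ basis states share a value of $v(\va)$.
\item[(ii)] For each $J$, at most $L$ transitions with $A_{\vx}\supseteq J$ and $\abs{A_{\vx}\setminus J}\le k$ share a value of $v(\vx)$.
\end{enumerate}

Let $R=2NK+1$, $M=R^{m}$ and $n_{q}=\sum_{i}R^{i-1}v_{qi}$. Different values of $v(\vx)$ then give different residues $\vec n\cdot\vx$ modulo $M$. We take
\begin{equation}\begin{gathered}
\lambda_{q}=M+n_{q}+3^{q}\delta,\qquad\nu=M/2,\\
t_{\tau}=2\pi\tau/M,\qquad0\le\tau<LM,
\end{gathered}\end{equation}
with $0<\delta\le3^{-N}$ to be fixed below. As $M\le\lambda_{q}\le2M$, we have $4^{-N}\le\abs{\kappa_{\vx J}}\le1$. Moreover, $R\le K^{1+2/\ell}$ gives
\begin{equation}
W\le2NLM\le2NL\big(KV_{k}^{1+1/\ell}\big)^{1+2/\ell}\le B^{N}.
\end{equation}

The small offsets split each line according to the distinct integers $\gamma_{\vx}=\sum3^{q}x_{q}$. We define the moments of the split lines,
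\begin{equation}
G_{uJl}=\sum_{\substack{v(\vx)=u\\ A_{\vx}\supseteq J}}\gamma_{\vx}^{l}\,\kappa_{\vx J}C_{\vx J},\qquad0\le l<L,
\end{equation}
and the seminorm $G(\hD)=\max\abs{G_{uJl}}\le e^{O(N)}\norm{\hD}$. The next two steps bound $G$ from below, uniformly in $\delta$.

\emph{Sparse operators on one line.} Let $\hat\Gamma$ have at most $2^{k}$ nonzero elements, all with the same value $u$ of $v(\va-\vb)$. Let $\Xi_{j}$ be the largest of its coefficients $\abs{C_{\vx J}}$ with $\abs J\ge j$, and $\Xi_{N+1}=0$.

Fix $J$ with $\abs J=j$. If $\abs{A_{\vx}\setminus J}>k$, \cref{eq:sparse} gives $\abs{C_{\vx J}}\le2^{N}\Xi_{j+1}$. By (ii), at most $L$ other transitions contribute to $G_{uJl}$. The moments form a Vandermonde system for them, whose nodes are distinct integers of size $e^{O(N)}$. Lagrange interpolation gives $\Xi_{j}\le e^{O(N)}[G(\hat\Gamma)+\Xi_{j+1}]$. Iterating and using \cref{eq:inv},
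\begin{equation}
G(\hat\Gamma)\ge e^{-O(N^{2})}\norm{\hat\Gamma}.
\label{eq:oneline}
\end{equation}

\emph{Isolating a line.} Let $\hD\ne0$ have rank at most $2r$. Its outermost diagonal may be arbitrarily small, so \cref{eq:tri} is of no use here. We instead rescale it, for $\beta\in\mathbb R^{m}$, by
\begin{equation}
\Delta^{\beta}_{\va\vb}=e^{\beta\cdot v(\va)}\Delta_{\va\vb}\,e^{-\beta\cdot v(\vb)}.
\end{equation}
This preserves the rank and multiplies $G_{uJl}$ by $e^{\beta\cdot u}$. For each nonzero part $\hD_{u}$ with $v(\va-\vb)=u$, let $f_{u}=\ln\norm{\hD_{u}}+\beta\cdot u$. We use the argument of the isolation lemma \cite{Mulmuley1987,Klivans2001} to make one $f_{u}$ exceed all the others by at least $N^{3}$.

Draw $\beta$ uniformly from $[0,2mR^{2}N^{3}]^{m}$. With all coordinates but $\beta_{i}$ fixed, the functions $\max_{u:u_{i}=j}f_{u}$ are affine in $\beta_{i}$, with distinct integer slopes $j$, and there are at most $R$ of them. Two given ones are within $N^{3}$ of each other on an interval of length at most $2N^{3}$. The probability that this occurs for some pair and some $i$ is thus at most $1/2$. It does occur if some $f_{u'}$ is within $N^{3}$ of the largest $f_{u}$, for any $i$ with $u_{i}\ne u'_{i}$. The required $\beta$ therefore exists.

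Let $\hD'=\hD^{\beta}/\norm{\hD^{\beta}}$. Its dominant part $\hD'_{u}$ is within $\varepsilon_{1}=2^{N}e^{-N^{3}}$ of $\hD'$ in operator norm, and so has at most $2r$ singular values above $\varepsilon_{1}$. Grouping rows by $v(\va)$ and columns by $v(\vb)$ makes $\hD'_{u}$ a direct sum of blocks, each at most $L\times L$ by (i). Hence at most $2r$ blocks have operator norm above $\varepsilon_{1}$.

Keeping only these blocks, we get $\hat\Gamma$ with at most $2rL^{2}\le2^{k}$ nonzero elements, $\norm{\hat\Gamma}=1$ and $\norm{\hD'-\hat\Gamma}\le\varepsilon_{1}$. By \cref{eq:oneline}, $G(\hD')\ge e^{-O(N^{2})}-e^{O(N)}\varepsilon_{1}\ge e^{-O(N^{2})}$. All the exponents $\beta\cdot v(\vx)$ are polynomially bounded in $N$. Undoing the rescaling, we find
\begin{equation}
G(\hD)\ge\exp(-N^{\chi})\norm{\hD}
\label{eq:G}
\end{equation}
for a constant $\chi\ge2$.

\emph{Reading the moments.} At the times $t_{\tau}$ the common offset $M$ drops out. Expanding $e^{-i\delta\gamma_{\vx}t}$ in \cref{eq:F} gives
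\begin{equation}
F_{J}(t_{\tau})=\sum_{l<L}t_{\tau}^{l}\sum_{u}\frac{(-i\delta)^{l}}{l!}G_{uJl}\,e^{-in(u)t_{\tau}}
\end{equation}
up to an error $e^{O(N)}\delta^{L}\norm{\hD}$, where $n(u)=\sum R^{i-1}u_{i}$. The inner sums are $2\pi$-periodic. For each $\tau<M$, interpolation at the $L$ times $t_{\tau},t_{\tau}+2\pi,\dotsc$ recovers them, amplifying errors by a constant. A discrete Fourier transform over $\tau<M$ then separates the values of $u$. Thus
\begin{equation}
\delta^{L-1}G(\hD)\le O(1)\max_{J,\tau}\abs{F_{J}(t_{\tau})}+e^{O(N)}\delta^{L}\norm{\hD}.
\end{equation}
We set $\delta=\exp(-2N^{\chi})$. By \cref{eq:G}, the last term is then at most half the left-hand side, and \cref{eq:stable} holds with $S=\exp(N^{\chi+1})$. Together with the lower bound, this gives:

\medskip\noindent\textbf{Result 4.} \emph{Fix $0<\alpha\le1$ and $B>0$. Consider QST or purity estimation, to accuracy $\epsilon\le1/4$, for states of rank at most $2^{\alpha N}$, using a constant pulse with $W\le B^{N}$. Let $N$ be large. If $B>B_{\alpha}$, there are drive parameters for which $\Ntot=\exp(N^{O(1)})/\epsilon^{2}$ suffices. If $B<B_{\alpha}$, all drive parameters require $\Ntot\ge\exp(2^{\eta N})$, where $\eta>0$ depends only on $\alpha$ and $B$.}

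\medskip
Since $B_{\alpha}\to2$ as $\alpha\to0$, the upper bound holds for every $B>2$ when the rank is $2^{o(N)}$.

\subsection{Fixed Rank}

For fixed $r$ and $B>2$, the cost can be made singly exponential. By \cref{sec:gen}, there are a block size $\ell$ and integers $n_{1},\dotsc,n_{\ell}$ with $D\ge2\lfloor\log_{2}r\rfloor+2$ and $R=2\sum n_{j}+1<B^{\ell}$. By \cref{eq:rank}, no nonzero operator of rank at most $2r$ on such a block is invisible. Extending $P_{\vec s}$ linearly to all operators, compactness gives a constant $0<\varkappa\le1$ with
\begin{equation}
\av_{t\in[0,2\pi]}\sum_{\vec s}\abs{P_{\vec s}(t)}^{2}\ge\varkappa\sum_{\va,\vb}\abs{\Delta_{\va\vb}}^{2}
\label{eq:block}
\end{equation}
whenever $\rank\hD\le2r$. We can take $\varkappa$ uniform over $1/4\le\abs{c_{q}}\le1/2$ and over sub-blocks.

Divide the qubits into $m=\lceil N/\ell\rceil$ blocks, and suppose first that each block has its own pulse length. Fixing the row and column indices outside the first block leaves a submatrix of rank at most $2r$, to which \cref{eq:block} applies. Each outcome on that block is a rank-one projection, so the operator it leaves on the other blocks again has rank at most $2r$. By induction, \cref{eq:block} holds for the whole system with constant $\varkappa^{m}$, the average being over all $m$ lengths.

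To return to one pulse, let $M=R^{m}$ and $\nu=M/2$, and give qubit $j$ of block $i$ the frequency $M+R^{i-1}n_{j}$. At the times $t_{\tau}=2\pi\tau/M$, $0\le\tau<M$, distinct Fourier components in the $m$ lengths become distinct frequencies modulo $M$. By Parseval's identity, the average over $\tau$ equals the average over the $m$ lengths. Since $\sum_{\vec s}\abs{P_{\vec s}}^{2}\le\max_{J}\abs{F_{J}}^{2}$, \cref{eq:stable} holds with $S=\varkappa^{-m/2}$, while $W\le2NM$. From \cref{eq:cost}:

\medskip\noindent\textbf{Result 5.} \emph{For fixed $r$ and $B>2$, and large $N$, there is a constant pulse with $W\le B^{N}$ that performs QST and purity estimation on states of rank at most $r$ with $\Ntot=e^{O(N)}/\epsilon^{2}$.}

\section{Discussion}

We have found that a shared constant pulse need not separate all $3^{N}$ lines in order to identify a state of rank $2^{k}$. The relevant count is that of the transitions with at most $k$ spectators. It gives the shortest period at fixed rank, and the exponent of the threshold at exponential rank. In particular, within the measurement budget of Result 4, the base $3$ estimated in Ref.~\onlinecite{Yanay2021} for the purity is correct for $\alpha\ge1/3$ and can be lowered for every smaller $\alpha$.

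The shorter pulse has a cost. We have not shown that the number of measurements can be kept near the $5^{N}$ of Ref.~\onlinecite{Yanay2021}, and we give no efficient fitting algorithm. The construction of \cref{sec:above} locates the threshold, but its calibration demands are far from practical.

Two questions remain open. At fixed rank, \cref{eq:lower} does not match Result 5, so a pulse much shorter than the period might succeed with a large enough exponential number of measurements. We also do not know whether Result 2 extends to higher rank, which would let the data certify the rank bound.

\appendix

\section{Generating the frequencies\label{sec:gen}}

For fixed $k\ge0$ and $N\ge2$, we construct positive integers $n_{q}$ with $D\ge2k+2$ and $\sum n_{q}=O(2^{N}N^{k})$. We first build vectors $v_{q}\in\mathbb Z^{m}$ whose sizes grow like interleaved binary ladders and whose parities are the checks of a code. Constants may depend on $k$.

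\subsection{Parities}

Let $f=\lceil\log_{2}N\rceil$, and represent $\mathbb F_{2^{f}}$ by binary polynomials modulo an irreducible one. Let $\xi_{q}$ be the polynomial whose coefficients are the binary digits of $q-1$, and set
\begin{equation}
h_{q}=(1,\xi_{q},\xi_{q}^{3},\dotsc,\xi_{q}^{2k-1})\in\mathbb F_{2}^{1+kf}.
\end{equation}
These are parity-check columns of an extended BCH code, so no nonempty set of at most $2k+1$ of them sums to zero \cite{MacWilliams1977}.

Let $m_{q}$ be the dimension of the span of $h_{1},\dotsc,h_{q}$, and $m=m_{N}\le1+kf$. The polynomials $\xi_{1},\dotsc,\xi_{q}$ have degree below $\lceil\log_{2}q\rceil$, so their $(2i-1)$th powers span at most $(2i-1)\lceil\log_{2}q\rceil$ dimensions. Hence
\begin{equation}
m_{q}\le1+k^{2}\lceil\log_{2}q\rceil.
\label{eq:mq}
\end{equation}
Call $q$ a pivot if the dimension increases at $q$. We rewrite all the $h_{q}$ in the basis of pivots, as vectors of zeros and ones. The $i$th pivot is then the unit vector $e_{i}$, and $h_{q}$ is supported on the first $m_{q}$ coordinates. The non-pivots $q_{1}<q_{2}<\dotsb$ satisfy $q_{j}=j+m_{q_{j}}$, so by \cref{eq:mq}, $2^{m_{q_{j}}}\le(j+1)^{O(1)}$.

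\subsection{Sizes}

Let $\Sigma_{i}$ denote one plus the sum of the $i$th coordinates of the vectors assigned so far.
\begin{enumerate}
\item We assign $v_{q}=e_{i}$ to the $i$th pivot, so that every $\Sigma_{i}=2$.
\item We list coordinates $i_{1},i_{2},\dotsc$ in rounds, with round $l$ running through $1,\dotsc,\min(l,m)$.
\item At step $j$ we assign $v_{q_{j}}=h_{q_{j}}$, except that coordinate $i_{j}$ is replaced by whichever of $\Sigma_{i_{j}},\Sigma_{i_{j}}+1$ preserves its parity.
\end{enumerate}
The pivot vectors are independent, and each later vector exceeds, in one coordinate, the sum of all those assigned before it. The $v_{q}$ therefore have distinct subset sums. A nonzero $\vy\in\{-2,\dotsc,2\}^{N}$ with $\sum y_{q}v_{q}=0$ must then have an odd entry. Reducing modulo $2$, it has at least $2k+2$ of them.

We next bound $\prod\Sigma_{i}$. Through step $j$, a coordinate $i>m_{q_{j}}$ has been asked only for even parities, so $\Sigma_{i}$ is a power of two and is either unchanged or exactly doubled. Step $j$ thus multiplies the product by at most $2\prod_{i\le m_{q_{j}}}(1+1/\Sigma_{i})$. Before that step at least $\lfloor\sqrt{j-1}\rfloor$ rounds are complete, so $\Sigma_{i}\ge2^{\sqrt j-i}$. After all $N-m$ steps,
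\begin{equation}
\prod_{i}\Sigma_{i}\le2^{N}\exp\Big[\sum_{j}2^{m_{q_{j}}+1-\sqrt j}\Big]=O(2^{N}),
\end{equation}
since the sum is bounded independently of $N$.

\subsection{Merging the coordinates}

Set $R_{1}=1$, $R_{i+1}=(2\Sigma_{i}-1)R_{i}$ and $n_{q}=\sum_{i}R_{i}v_{qi}$. For $\vy\in\{-2,\dotsc,2\}^{N}$, the $i$th coordinate of $\sum y_{q}v_{q}$ is smaller than $2\Sigma_{i}-1$ in absolute value. If $\vec n\cdot\vy=0$, reducing successively modulo $R_{2},R_{3},\dotsc,R_{m+1}$ shows that all these coordinates vanish. Hence $D\ge2k+2$, and
\begin{equation}
2\sum_{q}n_{q}+1=\prod_{i}(2\Sigma_{i}-1)\le2^{m}\,O(2^{N})=O(2^{N}N^{k}).
\end{equation}

\end{document}
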